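\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{\bf A cube-root law for the null controllability of one-dimensional quasilinear parabolic equations via superlinear multiplicative controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large an initial state of the uniformly parabolic Dirichlet problem $y_t-(a(y)y_x)_x=1_\omega u(g(y)-\theta)$ on $(0,1)$ can be steered to zero in time $T$ by a control with $|u|\le\sigma$. Here $\omega$ is an interior interval, $\theta\neq0$ is constant, $g$ is locally Lipschitz, $g(0)=0$, and $|g(s)-\theta|\ge c(1+|s|)^p$ with $p>1$. Let $\cR$ be the radius of the largest null controllable $L^\infty$-ball. We find an explicit threshold $\sigma_*$ at which its growth changes. For $\sigma\le\sigma_*$ and large $T$, $\log\cR$ is of order $T$, as for free decay. For $\sigma>\sigma_*$ and large $\sigma T$, it is of order $(\sigma T)^3$, uniformly when $\sigma-\sigma_*$ and $T$ stay away from zero. Thus the worst-case minimal time for data of large size $R$ drops from order $\log R$ to order $(\log R)^{1/3}$ at the threshold, and the worst-case cost of null controls in any fixed time is of order $(\log R)^{1/3}$. The cubic upper bound holds for every locally Lipschitz $g$, however fast it grows. The exponent comes from the rate at which a bounded control can create sign changes. We attain this rate by repeatedly starting and arresting blow-up inside $\omega$.
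\end{abstract}

\section{Introduction and main results}
We study large initial states of the multiplicative control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(a(y)y_x)_x=1_\omega u(g(y)-\theta), &(x,t)\in Q_T,\\[1mm]
y(0,t)=y(1,t)=0, &t\in(0,T),\\[1mm]
y(x,0)=y_0(x), &x\in(0,1),
\end{array}\right.
\end{equation}
where $Q_T=(0,1)\times(0,T)$, $\omega=(\alpha,\beta)$ with $0<\alpha<\beta<1$, and $y_0\in H^1_0(0,1)$. Unless otherwise stated, we assume that
\begin{gather}
a\in C^2(\mathbb R),\quad a',a''\ \text{are bounded},\quad 0<\rho\le a\le\kappa,\label{hypa}\\
g\ \text{is locally Lipschitz},\quad g(0)=0,\quad \theta\ne0\ \text{is a constant}.\label{hypg}
\end{gather}
Solutions are taken in $W^{2,1}_2(Q_T)\subset C(\overline Q_T)$. A control {\it steers $y_0$ to zero in time $T$} if the solution exists on $[0,T]$ and $y(\cdot,T)=0$.

For additive controls, local null controllability of quasilinear equations is due to Beceanu \cite{Be} in one dimension and to Liu and Zhang \cite{LZ} in several dimensions; see also \cite{FNNV,KLZ}. For multiplicative controls we refer to the book \cite{Kh}, to \cite{LLG} for reaction terms of Newton type, and to \cite{Li} for quasilinear equations with moving supports. A control term $uy$ cannot increase the number of sign changes of the state. Cannarsa, Floridia and Khapalov \cite{CK,CFK} showed how it can move those which are already present. Recently L\"u and Wang \cite{LW} used nodal intervals and a maximum principle for determinants to prove small-time global boundary controllability of $y_t=y_{xx}+y^3$, with no constraint on the control.

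Our starting point is the paper of Huang, Lei, Ma and Yin \cite{HLMY}. They prove that, for any $\sigma>0$ and with no growth condition on $g$, every initial state of (\ref{sys}) can be steered to zero in a long time by a control with $|u|\le\sigma$. They then turn to the associated minimal time problem. Their control vanishes until diffusion has made the state small, which takes a time of order $\log R$ for data of size $R$. So the values of $g$ away from the origin are never used.

We ask whether one can do substantially better than waiting, and by how much. Both questions concern the quantity
\[
\cR(\sigma,T)=\sup\left\{R\ge0;\ \begin{array}{l}\text{every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{L^\infty}\le R$ is steered}\\ \text{to zero in time $T$ by some $u$ with $|u|\le\sigma$}\end{array}\right\},
\]
which is nondecreasing in $\sigma$ and in $T$. Our first result is a limit that no reaction term can overcome.

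\begin{theorem}\label{T1}
Let $g$ be any locally Lipschitz function, and allow $\theta$ to be any element of $L^\infty((0,1)\times\mathbb R^+)$. There is $C>0$ with the following property. For all $\sigma_1,T_1>0$ there is $q_0>0$ such that
\[
\cR(\sigma,T)\le e^{C(\sigma T)^3}\qquad\text{whenever }\ \sigma\ge\sigma_1,\ T\ge T_1,\ \sigma T\ge q_0 .
\]
\end{theorem}

To decide when this limit is attained, put
\[
A(s)=\int_0^sa(r)\,dr,\qquad H(z)=|g(A^{-1}(z))-\theta|,
\]
and define the following numbers in $(0,+\infty]$:
\begin{equation}\label{thr}
\begin{gathered}
L_\pm(m)=\sqrt2\int_0^\infty\Big(\int_0^rH(m\pm s)\,ds\Big)^{-1/2}dr,\\
L_*=\sup_{m\in\mathbb R}\max\{L_+(m),L_-(m)\},\qquad \sigma_*=\frac{L_*^2}{(\beta-\alpha)^2}.
\end{gathered}
\end{equation}
The $L_\pm$ are integrals of Keller--Osserman type \cite{Ke,Os}: $L_\pm(m)/\sqrt\sigma$ is the length of the maximal interval of existence for $Z''=\pm\sigma H(Z)$, $Z(0)=m$, $Z'(0)=0$. We shall see that $\sigma_*<\infty$ under the superlinearity condition
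\begin{equation}\label{sup}
|g(s)-\theta|\ge c(1+|s|)^p\quad\forall s\in\mathbb R,\qquad\text{for some }c>0,\ p>1 .
\end{equation}
A model case is the control term $1_\omega u(1+y^2)$.

\begin{theorem}\label{T2}
Suppose that $0<\sigma<\sigma_*$, or that (\ref{sup}) holds and $\sigma=\sigma_*$. Then there are $c,C>0$ such that
\[
e^{cT}\le\cR(\sigma,T)\le e^{CT}\qquad\text{for all large }T .
\]
\end{theorem}

\begin{remark}\rm
If $g$ takes the value $\theta$, or grows at most linearly, then $\sigma_*=\infty$. In these cases the strategy of \cite{HLMY} has the optimal order for every $\sigma$.
\end{remark}

Our main result says that above the threshold the bound of Theorem \ref{T1} is sharp.

\begin{theorem}\label{T3}
Assume (\ref{sup}) and let $\sigma_1>\sigma_*$. There are $c,C>0$ with the following property. For every $T_1>0$ there is $q_0>0$ such that
\[
e^{c(\sigma T)^3}\le\cR(\sigma,T)\le e^{C(\sigma T)^3}\qquad\text{whenever }\ \sigma\ge\sigma_1,\ T\ge T_1,\ \sigma T\ge q_0 .
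\]
\end{theorem}

The worst-case minimal time and minimal control norm for data of size $R$ are
\[
T^*(\sigma,R)=\inf\{T;\ \cR(\sigma,T)\ge R\},\qquad \Sigma(T,R)=\inf\{\sigma;\ \cR(\sigma,T)\ge R\}.
\]

\begin{corollary}\label{C1}
Assume (\ref{sup}). Then (\ref{sys}) is globally null controllable in every positive time. Moreover, as $R\to\infty$,
\begin{align*}
T^*(\sigma,R)&\asymp\log R &&\text{for fixed }0<\sigma\le\sigma_*,\\
T^*(\sigma,R)&\asymp\sigma^{-1}(\log R)^{1/3} &&\text{for fixed }\sigma\ge\sigma_1>\sigma_*,\\
\Sigma(T,R)&\asymp T^{-1}(\log R)^{1/3} &&\text{for fixed }T>0 .
\end{align*}
Here $\asymp$ means that the ratio eventually lies between two positive constants. These do not depend on $\sigma\ge\sigma_1$ in the second line, or on $T$ in the third.
\end{corollary}

\begin{remark}\rm
The exponent can be explained as follows. Creating a nodal domain of unit height occupies a length of order $\sigma^{-1/2}$ for a time of order $\sigma^{-1}$. So about $n=\sigma^{3/2}T$ sign changes can be made in time $T$. With $n$ sign changes the best decay factor is $e^{-cn^2T}$, and $n^2T=(\sigma T)^3$. Superlinearity allows us to store the sign changes in very little space until they are needed. By contrast, the maximum principle shows that the worst-case $L^\infty$-cost of additive controls in a fixed time grows at least linearly in $R$.
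\end{remark}

\begin{remark}\rm
To our knowledge the threshold and the cubic law are new even for $a\equiv1$. We do not determine the best constants or discuss whether the infima are attained. If $\sigma>\sigma_*$ but (\ref{sup}) fails, the order of $\log\cR$ is left open.
\end{remark}

Section 2 contains estimates for equations with measurable coefficients. The main one is a lower bound for solutions with few sign changes which does not depend on the size of a localized potential. In Section 3 we construct additive controls with prescribed signs and estimate their cost. Theorems \ref{T1} and \ref{T2} are proved in Section 4, and Theorem \ref{T3} and Corollary \ref{C1} in Section 5. The only controllability result that we quote is the local one stated before Lemma \ref{Lloc}.

\section{Estimates for solutions of parabolic equations}
We write $w(t)=w(\cdot,t)$, and denote by $\|\cdot\|$ and $\|\cdot\|_\infty$ the norms of $L^2(0,1)$ and $L^\infty(0,1)$. Consider
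\begin{equation}\label{lin}
w_t=bw_{xx}+Vw+F\ \ \text{in }Q_\tau,\qquad w(0,t)=w(1,t)=0,\qquad w(0)\in H^1_0(0,1),
\end{equation}
where $b$ is measurable, $\rho\le b\le\kappa$, $V\in L^\infty(Q_\tau)$ and $F\in L^2(Q_\tau)$. For $V=0$, multiplication by $-w_{xx}$ gives
\begin{equation}\label{en}
\sup_t\|w_x(t)\|^2+\iint_{Q_\tau}(w_t^2+w_{xx}^2)\le C(\rho,\kappa)\Big(\|w_x(0)\|^2+\iint_{Q_\tau}F^2\Big).
\end{equation}
Gronwall's inequality gives a similar estimate for general $V$. By the method of continuity, (\ref{lin}) has a unique solution in $W^{2,1}_2(Q_\tau)$.

If $(b_k,V_k)\to(b,V)$ a.e.\ with the same bounds, then $(b_k-b)w_{xx}+(V_k-V)w\to0$ in $L^2$, so the solutions converge uniformly. In particular the maximum principle extends to measurable coefficients. For $\partial_t-b\partial_x^2$ it also holds in a relatively open subset $D$ of the rectangle. Indeed, for a subsolution $v$ one applies it to $\Phi(v)1_D$, with $\Phi$ smooth, convex and zero near $(-\infty,0]$.

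If $y$ solves the additive problem
\begin{equation}\label{add}
y_t-(a(y)y_x)_x=f,\qquad y(0,t)=y(1,t)=0,\qquad y(0)\in H^1_0(0,1),
\end{equation}
then $z=A(y)\in W^{2,1}_2$ solves
\begin{equation}\label{kir}
z_t=b(z_{xx}+f),\qquad b=a(A^{-1}(z)).
\end{equation}
Such a $y$ is a trajectory of (\ref{sys}) with $|u|\le\sigma$ exactly when
\begin{equation}\label{adm}
|f|\le\sigma1_\omega H(z)\quad\text{a.e.}
\end{equation}

Let $f=\Gamma(x,t,z)$ be bounded, measurable and uniformly Lipschitz in $z$. Then (\ref{en}) and Schauder's theorem give a solution of (\ref{kir}). Moreover, a weak subsolution $Z$ stays below a supersolution $z$ if $Z\le z$ on the parabolic boundary. To see this, test with $\min\{1,(Z-z)_+/\varepsilon\}$, let $\varepsilon\to0$, and apply Gronwall's inequality to $\int(A^{-1}(Z)-A^{-1}(z))_+dx$. Only the values on the set $\{Z>z\}$ enter, and these will always be bounded, so local Lipschitz continuity of $\Gamma$ suffices. This comparison principle also gives uniqueness.

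For $v\in C([0,1])$ and $\varepsilon\ge0$, let $N_\varepsilon(v)$ be the supremum of the integers $k$ for which there are $x_1<\dots<x_k$ such that $|v(x_i)|>\varepsilon$ and the signs of the $v(x_i)$ alternate. The {\it nodal domains} of a continuous function $w$ on a closed rectangle are the connected components of $\{w\neq0\}$. We use Sturm's classical argument in the following form (cf.\ \cite{Ma,An}).

\begin{lemma}\label{Lst}
Let $w$ be continuous on $[0,\gamma]\times[0,\tau]$. Suppose that $0<x_1<\dots<x_k<\gamma$ and that the values $w(x_i,\tau)$ are nonzero and alternate in sign. Let $D_i$ be the nodal domain containing $(x_i,\tau)$.

{\rm(i)} If points $P_i\in D_i$ lie on the parabolic boundary, they occur in the order $P_1,\dots,P_k$ as this boundary is traversed from $(0,\tau)$ to $(\gamma,\tau)$. When such points exist, the $D_i$ are pairwise distinct.

{\rm(ii)} Such points exist if $w$ solves $w_t=bw_{xx}+Vw$ with smooth coefficients.
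\end{lemma}
\pf Join $(x_i,\tau)$ to $P_i$ by a path in $D_i$. Consecutive paths are disjoint, so their endpoints do not interlace on the boundary of the rectangle. This gives the order. If $D_i=D_j$ with $i\ne j$, we could choose $P_i=P_j$, which is impossible. Part (ii) is the maximum principle in $D_i$. \eop

The next lemma is a growth lemma for narrow domains. Its use to relate sign changes to decay is in the spirit of Landis \cite{La}.

\begin{lemma}\label{Lar}
Let $w\in W^{2,1}_2(Q_\tau)$ vanish at $x=0,1$, and let $D$ be a union of nodal domains on which $w>0$. Suppose that $m,K\ge0$, that $w\le m$ on $D\cap\{t=0\}$, and that $w_t-bw_{xx}\le K$ in $D$. Then
\[
w\le C_0(m+K\tau)\,\tau^{-3/4}|D|^{1/2}\quad\text{on }D\cap\{t=\tau\},
\]
where $|D|$ is the area of $D$ and $C_0=C_0(\rho,\kappa)$.
\end{lemma}
\pf Let $\psi\ge0$ solve $\psi_t-b\psi_{xx}=1_D$ with zero data. By (\ref{en}), $\|\psi_x(\tau)\|^2\le C|D|$ and $\|\psi(\tau)\|^2\le\tau\iint\psi_t^2\le C\tau|D|$. Hence
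\[
\|\psi(\tau)\|_\infty^2\le2\|\psi(\tau)\|\,\|\psi_x(\tau)\|\le C_0^2\tau^{1/2}|D| .
\]
The maximum principle in $D$ gives $w\le m(1-t/\tau)+(m/\tau+K)\psi$. Take $t=\tau$. \eop

\begin{proposition}\label{Pfew}
Let $w$ solve (\ref{lin}) with $V=F=0$, and put $c_0=(eC_0)^{-4}$. For every integer $n\ge1$ and every $t>0$,
\[
N_\varepsilon(w(t))<n\qquad\text{if}\quad\varepsilon\ge e^{1-c_0n^2t}\|w(0)\|_\infty .
\]
\end{proposition}
\pf Put $P=\lfloor c_0n^2t\rfloor$. If $P=0$, the claim follows from the maximum principle. Let $P\ge1$, and suppose that there are $n$ alternating points at which $|w(t)|>\varepsilon$. Their nodal domains in $[0,1]\times[0,t]$ reach the initial line by the maximum principle, so they are distinct. One of them, $D$, has area at most $t/n$.

Cut $[0,t]$ into $P$ intervals of length $s=t/P\ge1/(c_0n^2)$, and let $a_1,\dots,a_P$ be the areas of the corresponding parts of $D$. Lemma \ref{Lar}, applied $P$ times, and the inequality of the means give
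\[
\varepsilon<\|w(0)\|_\infty\prod_{l=1}^PC_0s^{-3/4}a_l^{1/2}\le\|w(0)\|_\infty\big(C_0(n^2s)^{-1/4}\big)^P\le e^{-P}\|w(0)\|_\infty ,
\]
a contradiction. \eop

We now prove an estimate in the opposite direction. Given a closed interval $J\subset(0,1)$ and $n\ge1$, divide $J$ into $4n+4$ equal closed intervals, called {\it cells}, and set
\[
\cO_n(v)=\max_{\text{cells }I}\ \min_{x\in I}|v(x)| .
\]
Clearly $|\cO_n(v)-\cO_n(\tilde v)|\le\|v-\tilde v\|_\infty$.

\begin{proposition}\label{Pprop}
Let $J\subset(0,\gamma_0)$ with $\gamma_0\le1$, and let $\tau\ge1/n$. Let $w$ solve (\ref{lin}) with $F=0$ and with $V=0$ for $x<\gamma_0$. Suppose that $N_0(w(0))\le n$ and that $|w(0)|\ge m>0$ on an interval $I\subset(0,\gamma_0)$ of length $\ell$. Then
\[
\cO_n(w(\tau))\ge m\exp\big\{-C\big(n^2\tau+n\log(2/\ell)\big)\big\},
\]
where $C$ depends only on $\rho,\kappa,J,\gamma_0$. In particular, $C$ does not depend on $V$.
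\end{proposition}
\pf By approximation we may assume that $b$ and $V$ are smooth. Put $M=2n+2$, and let $x_i$ be a minimum point of $|w(\tau)|$ on the $2i$-th cell, $1\le i\le M$. It suffices to bound $\max_i|w(x_i,\tau)|$ from below.

Divide $I$ into $M$ equal intervals with midpoints $\xi_j$. Put
\[
d=\min\{|J|/2,\ \dist(J,\{0,\gamma_0\})\},\qquad r_0=\frac{\ell}{4M},\qquad r_1=\frac d{4M}.
\]
Choose smooth functions $0\le\phi_j\le1$, compactly supported in the interior of the $j$-th interval, with $\phi_j=1$ for $|x-\xi_j|\le r_0$. For $\gamma\in[\gamma_0,1]$, let $w_j^\gamma$ solve $w_t=bw_{xx}+Vw$ on $(0,\gamma)$ with zero boundary values and initial value $\phi_j$. Rescaling $(0,\gamma)$ to $(0,1)$ shows that $w_j^\gamma$ is smooth in $(x,t,\gamma)$ up to the boundary. Let $G^\gamma$ be the matrix $(w_j^\gamma(x_i,\tau))_{i,j\le M}$.

\smallskip
{\it Step 1. Every $k\times k$ minor of $G^\gamma$ is at least $e^{-k\Lambda}$, where $\Lambda\le C(n^2\tau+n\log(2/\ell))$.}

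We use the determinant of Karlin and McGregor \cite{KM}; its positivity is proved in the same way in \cite[Lemma 3.1]{LW}. Fix rows $i_1<\dots<i_k$ and columns $j_1<\dots<j_k$. On the simplex $0<s_1<\dots<s_k<\gamma$, the function $\Delta(s,t)=\det(w^\gamma_{j_l}(s_h,t))_{h,l}$ solves
\[
\Delta_t=\sum_{l=1}^k\big(b(s_l,t)\,\partial_{s_l}^2\Delta+V(s_l,t)\Delta\big).
\]
It vanishes on the boundary and equals $\prod_l\phi_{j_l}(s_l)$ at $t=0$. Hence $\Delta\ge0$.

Define
\[
r(t)=(1-\vartheta)r_0+\vartheta r_1,\qquad X_l(t)=(1-\vartheta)\xi_{j_l}+\vartheta x_{i_l},
\]
where $\vartheta(0)=0$, $\vartheta'=1/r$ until $\vartheta=1$, and $\vartheta=1$ afterwards. The value $1$ is reached at time $(r_0+r_1)/2\le\tau$. The tubes $|x-X_l(t)|<r(t)$ lie in $(0,\gamma_0)$, where $V=0$, and they are disjoint because $X_{l+1}-X_l\ge4r$. Also $|X_l'|+|r'|\le2/r$.

In the $l$-th tube we use the standard barrier (cf.\ \cite{KS})
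\[
\psi_l=e^{-\mu(t)}U^2,\qquad U=1-\frac{(x-X_l)^2}{r^2},\qquad \mu(t)=C_*\int_0^t\frac{dt'}{r(t')^{2}}.
\]
For a large $C_*=C_*(\rho,\kappa)$,
\[
\partial_t\psi_l-b\,\partial_x^2\psi_l\le-e^{-\mu}r^{-2}\big(C_*U^2-(8+12\kappa)U+8\rho\big)\le0 .
\]
Comparison in the product of the tubes gives $\Delta\ge\prod_l\psi_l(s_l,t)$. So the minor is at least $e^{-k\Lambda}$, where
\[
\Lambda=\mu(\tau)\le C_*\Big(\int_0^1\frac{d\vartheta}{(1-\vartheta)r_0+\vartheta r_1}+\frac\tau{r_1^2}\Big)\le C\big(n\log(2/\ell)+n^2\tau\big).
\]

\smallskip
{\it Step 2. An oscillating solution on $(0,\gamma_0)$.}

Let $d_k$ be the largest $k\times k$ minor of $G^{\gamma_0}$. By the maximum principle, each row of $G^{\gamma_0}$ is nonnegative with sum at most $1$. Hence $d_k\le1$, and
\[
\prod_{k=n+1}^M\frac{d_k}{d_{k-1}}=\frac{d_M}{d_n}\ge e^{-M\Lambda}.
\]
There are at least $M/2$ factors, so $d_k/d_{k-1}\ge e^{-2\Lambda}$ for some $k>n$. Keep only the rows and columns of a minor equal to $d_k$, and renumber them $1,\dots,k$.

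By Step 1, for each $\gamma$ there is a unique function
\[
v^\gamma=\sum_{l=1}^kc_l(\gamma)w_l^\gamma\qquad\text{with}\qquad v^\gamma(x_l,\tau)=(-1)^l,\quad 1\le l\le k,
\]
and the $c_l$ are smooth in $\gamma$. Cramer's rule gives $|c_l(\gamma_0)|\le Me^{2\Lambda}$.

\smallskip
{\it Step 3. Each $|c_l(\gamma)|$ is nonincreasing in $\gamma$.}

The function $v^\gamma(0)$ consists of $k$ bumps, each of one sign. Lemma \ref{Lst} therefore gives $(-1)^lc_l>0$. Let $0<t<\tau$. The same lemma on $[t,\tau]$ shows that $v^\gamma(t)$ has $k$ alternating points, the last of sign $(-1)^k$. On $[0,t]$ it shows that there cannot be $k+1$ such points. Thus $(-1)^kv^\gamma(t)\ge0$ near $x=\gamma$, and $(-1)^kv^\gamma_x(\gamma,t)\le0$.

For $\varepsilon>0$, the function $\tilde v=\partial_\gamma v^\gamma-\varepsilon v^\gamma$ solves the same equation, and
\[
\tilde v(0,t)=0,\qquad(-1)^k\tilde v(\gamma,t)=-(-1)^kv^\gamma_x(\gamma,t)\ge0,\qquad\tilde v(x_l,\tau)=-\varepsilon(-1)^l .
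\]
Lemma \ref{Lst} yields ordered points $P_l$ of the parabolic boundary with $(-1)^l\tilde v(P_l)<0$. The point $P_k$ cannot lie on the right side, and no $P_l$ lies on the left side. So all of them lie on the initial line, with $P_l$ in the support of $\phi_l$. Therefore $(-1)^lc_l'<\varepsilon|c_l|$. Let $\varepsilon\to0$.

\smallskip
{\it Step 4. Conclusion.}

By Steps 2 and 3, $|v^1(0)|\le Me^{2\Lambda}$, and $v^1(0)$ is supported in $I$. Put $\delta=m/(2Me^{2\Lambda})$. Then $w(0)-\delta v^1(0)$ has the same sign as $w(0)$ everywhere. By Lemma \ref{Lst}, $N_0(w(\tau)-\delta v^1(\tau))\le n<k$. This is impossible if $|w(x_l,\tau)|<\delta$ for all $l$. Hence $\cO_n(w(\tau))\ge\delta$. \eop

\section{$L^\infty$-cost estimate of controls with prescribed signs}
In this section $J\subset(0,1)$ is a fixed closed interval and $c_1=c_0/8$. The constants $C_1,C_2,n_0$ depend only on $\rho$, $\kappa$ and $J$.

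\begin{proposition}\label{Pint}
There are $C_1$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/2}\le T\le n^2$, every solution of (\ref{lin}) in $Q_T$ with $V=F=0$ satisfies
\[
\|w(T)\|_\infty\le n^{C_1n}\cO_n(w(T))+e^{-c_1n^2T}\|w_x(0)\| .
\]
\end{proposition}
\pf Normalize $\|w_x(0)\|=1$, so that $|w|\le1$. Put $\varepsilon=e^{-c_1n^2T}\le e^{-c_1n^{3/2}}$. We may assume that $E=\|w(T)\|_\infty>\varepsilon$. Then $\varepsilon\le\|w_x(t)\|\le1$ on $[0,T]$, and
\[
\frac d{dt}\log\|w_x\|\le-\rho\,\frac{\|w_{xx}\|^2}{\|w_x\|^2}.
\]
Since $\log(1/\varepsilon)\le c_1n^4$, for large $n$ there is $t_0\in[T-2/n,T-1/n]$ with $\|w_{xx}(t_0)\|\le n^3\|w_x(t_0)\|$. From $\|w_x\|^2\le\|w\|_\infty\|w_{xx}\|$ we get $\|w_x(t_0)\|\le n^3\|w(t_0)\|_\infty$. Hence $|w(t_0)|\ge\frac12\|w(t_0)\|_\infty\ge E/2$ on an interval $I$ of length $n^{-6}/4$.

For large $n$ we have $t_0\ge T/2$, and Proposition \ref{Pfew} gives $N_{\varepsilon^2}(w(t_0))<n$. Let $\tilde w$ solve the same equation on $[t_0,T]$ with
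\[
\tilde w(t_0)=\operatorname{sgn}(w(t_0))\,\big(|w(t_0)|-\varepsilon^2\big)_+ .
\]
Then $N_0(\tilde w(t_0))<n$, $|\tilde w(t_0)|\ge E/4$ on $I$, and $|w-\tilde w|\le\varepsilon^2\le\varepsilon E$. Proposition \ref{Pprop}, with $\gamma_0=1$ and $\tau=T-t_0$, yields
\[
\cO_n(w(T))\ge\tfrac14En^{-Cn}-\varepsilon E\ge\tfrac18En^{-Cn}
\]
for large $n$. \eop

Divide $J$ into $8n+8$ equal intervals of length $\lambda=|J|/(8n+8)$. From now on $\xi_1<\dots<\xi_{8n+8}$ denote their midpoints, and
\[
\omega_j=(\xi_j-\lambda/8,\ \xi_j+\lambda/8).
\]
Each cell contains one $\omega_j$ with $j$ even and one with $j$ odd. We give $H^{-1}(0,1)$ the norm dual to $\|v_x\|$.

\begin{proposition}\label{Pcon}
There is $C_2$ with the following property. Let $n\ge n_0$ and $2n^{-1/2}\le T\le n^2$, and let $y_1\in H^1_0(0,1)$ with $\|y_1\|_\infty\le B$. Then there is a function $f$, vanishing outside $\bigcup_j\omega_j\times(0,n^{-6})$, with
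\[
0\le(-1)^jf\le Bn^{C_2n}\quad\text{in }\omega_j\times(0,n^{-6}),
\]
such that the solution of (\ref{add}) with $y(0)=y_1$ satisfies $\|y(T)\|_{H^{-1}}\le Be^{-c_1n^2T/2}$.
\end{proposition}
\pf Put $\varepsilon=e^{-c_1n^2T/2}$ and $F_0=4Bn^{6+C_1n}/\lambda\le Bn^{C_2n}$. Let $\mathcal F$ be the set of functions with the required support and signs and with $|f|\le F_0$. It is convex and weakly compact in $L^2(Q_T)$.

First fix a measurable $b$ with $\rho\le b\le\kappa$, and consider the linear problem $y_t=(by)_{xx}+f$, $y(0)=y_1$. We define its solution as $y^{b,f}=-Y_{xx}$, where
\[
Y_t=bY_{xx}+(-\partial_x^2)^{-1}f,\qquad Y(0)=(-\partial_x^2)^{-1}y_1,
\]
with Dirichlet conditions throughout. Let $\varphi_T\in H^1_0(0,1)$ with $\|\varphi_T'\|=1$, and let $\varphi$ solve $\varphi_t+b\varphi_{xx}=0$, $\varphi(T)=\varphi_T$. Differentiating $\int_0^1Y_x\varphi_x\,dx$, we find
\[
\langle y^{b,f}(T),\varphi_T\rangle=\int_0^1y_1\varphi(0)\,dx+\iint_{Q_T}f\varphi .
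\]
Take $f=(-1)^jF_0$ on the part of $\omega_j\times(0,n^{-6})$ where $(-1)^j\varphi<0$, and $f=0$ elsewhere. Each cell contains an $\omega_j$ of either parity. So, for $0<t<n^{-6}$,
\[
\int_0^1f\varphi\,dx\le-\frac{\lambda F_0}4\,\cO_n(\varphi(t))\le-Bn^6\big(\|\varphi(t)\|_\infty-\varepsilon\big)\le-Bn^6\big(\|\varphi(0)\|_\infty-\varepsilon\big),
\]
by Proposition \ref{Pint} and the maximum principle. Thus $\langle y^{b,f}(T),\varphi_T\rangle\le B\varepsilon$.

The set $\{y^{b,f}(T);\ f\in\mathcal F\}$ is convex and weakly compact in $H^{-1}$. Since $\varphi_T$ was arbitrary, the separation theorem shows that this set meets the closed ball of radius $B\varepsilon$.

Now let $y_f$ be the solution of (\ref{add}) with $y_f(0)=y_1$. Put $b_f=A(y_f)/y_f\in[\rho,\kappa]$, with the value $a(0)$ where $y_f=0$. Then $y_f=y^{b_f,f}$. Define
\[
\Phi(f)=\{\tilde f\in\mathcal F;\ \|y^{b_f,\tilde f}(T)\|_{H^{-1}}\le B\varepsilon\}.
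\]
These sets are nonempty and convex. Suppose that $f_k\rightharpoonup f$ and $\Phi(f_k)\ni\tilde f_k\rightharpoonup\tilde f$. By (\ref{en}), (\ref{kir}), the compact embedding $W^{2,1}_2\subset C(\overline Q_T)$ and uniqueness, $b_{f_k}\to b_f$ uniformly. The corresponding functions $Y_k$ then converge weakly in $W^{2,1}_2$ to the solution associated with $(b_f,\tilde f)$. So $\tilde f\in\Phi(f)$ by lower semicontinuity of the norm.

Thus $\Phi$ has a closed graph in the weak topology of $\mathcal F$, which is metrizable. The Kakutani--Fan theorem \cite{Fa} gives $f\in\Phi(f)$, which is the required control. \eop

To reach zero exactly we use the following result \cite[Theorem 3.1]{HLMY}, which builds on \cite{Be}; see also \cite{LZ}. {\it Under (\ref{hypa}), for each $T>0$ there are $\eta_0,C>0$ such that every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{H^1}\le\eta_0$ is steered to zero in (\ref{add}) at time $T$ by some $f$ which vanishes outside $\omega$ and satisfies $|f|\le C\|y_0\|$.}

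\begin{lemma}\label{Lloc}
For all $\sigma,T>0$ there is $\eta_1>0$ such that every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{H^{-1}}\le\eta_1$ is steered to zero in (\ref{sys}) in time $T$ by a control with $|u|\le\sigma$.
\end{lemma}
\pf For $u=0$ we have
\[
\tfrac12\tfrac d{dt}\|y\|_{H^{-1}}^2\le-\rho\|y\|^2,\qquad\tfrac12\tfrac d{dt}\|y\|^2\le-\rho\|y_x\|^2,\qquad\tfrac d{dt}\|A(y)_x\|^2\le0 .
\]
Hence $\|y(T/2)\|_{H^1}\le C\eta_1/T$. On $(T/2,T)$ we use the quoted result, as in \cite{HLMY}. By the maximum principle, $|f|+|y|\le C(T)\eta_1$ there. For small $\eta_1$ we get $|g(y)-\theta|\ge|\theta|/2$, and $u=f/(g(y)-\theta)$ satisfies $|u|\le\sigma$. \eop

\section{Proofs of Theorems 1.1--1.2}
We first show that sign changes of unit height are created at a bounded rate. No quantitative bound on the source is needed where the solution is large.

\begin{lemma}\label{Lrate}
Let $z$ solve (\ref{lin}) with $V=0$. Suppose that $|F|\le K$ on $\{|z|\le3\}$ and that $K\tau\le1/2$. Then
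\[
N_1(z(\tau))\le N_1(z(0))+8C_0^2\tau^{-1/2}.
\]
\end{lemma}
\pf Take $k=N_1(z(\tau))$ alternating points at which $|z(\tau)|>1$, and let $D_1,\dots,D_k$ be their nodal domains. Let $m_i$ be the supremum of $|z|$ on $D_i\cap\{t=0\}$, with $m_i=0$ if this set is empty.

Suppose that $m_i\le1$. As long as $|z|\le3$ in $D_i$, the maximum principle gives $|z|\le m_i+Kt\le3/2$ there. By continuity this bound holds up to time $\tau$. In particular $m_i>0$. So every $D_i$ reaches the initial line, and the $D_i$ are distinct by Lemma \ref{Lst}(i).

If $m_i\le1$, Lemma \ref{Lar} gives $1<2C_0\tau^{-3/4}|D_i|^{1/2}$. The total area is at most $\tau$, so this happens for at most $4C_0^2\tau^{-1/2}$ indices. Every other $D_i$ contains an initial point at which $|z|>1$, and these points are ordered by Lemma \ref{Lst}(i). Deleting one term from a sequence of signs shortens its longest alternating subsequence by at most two. The estimate follows. \eop

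\noindent{\bf Proof of Theorem \ref{T1}.}\
Suppose that $y_0=R\sin\pi x$, $R\ge1$, is steered to zero in time $T$ with $|u|\le\sigma$. Write $q=\sigma T$ and assume that $q$ is large in terms of $\sigma_1$ and $T_1$. The function $z=A(y)$ solves $z_t=bz_{xx}+F$, where $F$ is bounded and vanishes for $x<\alpha$. Moreover $|F|\le K:=K_0\sigma$ on $\{|z|\le3\}$, where $K_0\ge1$ depends only on $a$, $g$ and $\theta$.

Put $P=\lceil2KT\rceil$ and $\tau=T/P$, so that $1/3\le K\tau\le1/2$. By Lemma \ref{Lrate},
\[
N_1(z(j\tau))\le n:=\big\lceil1+8C_0^2P\tau^{-1/2}\big\rceil,\qquad0\le j\le P .
\]
Here $P\asymp q$ and $n\asymp\sigma^{3/2}T$. In particular,
\begin{equation}\label{par1}
n^2T\le Cq^3,\qquad n\le CT_1^{-1/2}q^{3/2},\qquad n\tau\ge c(qT_1)^{1/2}\ge1 .
\end{equation}

On $[j\tau,(j+1)\tau]$ write $z=w+r$, where $r$ solves the Dirichlet problem
\[
r_t=br_{xx}+F1_{\{|z|\le3\}},\qquad r(j\tau)=\max\{-1,\min\{1,z(j\tau)\}\}.
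\]
Then $|r|\le2$, so $|w|\ge1$ where $|z|>3$. Hence $w_t=bw_{xx}+Vw$, where $V=F/w$ on $\{|z|>3\}$ and $V=0$ elsewhere. This potential is bounded and vanishes for $x<\alpha$. Also $N_0(w(j\tau))=N_1(z(j\tau))\le n$.

Take $J=[\alpha/4,\alpha/2]$ and put $m_j=\cO_n(z(j\tau))$. If $m_j>1$, then $|w(j\tau)|\ge m_j-1$ on some cell. Proposition \ref{Pprop} with $\gamma_0=\alpha$ gives
\[
m_{j+1}\ge e^{-\Lambda}(m_j-1)-2,\qquad\Lambda=C(n^2\tau+n\log n).
\]
This is trivially true if $m_j\le1$. Therefore $m_j+1\le4e^\Lambda(m_{j+1}+1)$. Since $m_P=0$ and $m_0\ge\rho R\sin(\pi\alpha/4)$, we obtain from (\ref{par1})
\[
\log R\le C+C(n^2T+Pn\log n)\le Cq^3+C(T_1)\,q^{5/2}\log q .
\]
The last term is at most $q^3$ for large $q$. \eop

Before the next proof we record a consequence of (\ref{sup}). Under this condition there is $h_0>0$ such that
\begin{equation}\label{Hlow}
H(z)\ge h_0(1+|z|)^p .
\end{equation}
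Put $\nu=(p-1)/2$. Since $\int_0^rH(m\pm s)\,ds\ge cr(1+|m|+r)^p$, the functions $L_\pm$ are continuous by dominated convergence, and
\begin{equation}\label{Ldec}
L_\pm(m)\le C(1+|m|)^{-\nu}.
\end{equation}
So $\sigma_*<\infty$, and the supremum in (\ref{thr}) is attained.

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.}\
Without control, $\|y(t)\|\le e^{-\rho\pi^2t}\|y_0\|$. The lower bound follows by using Lemma \ref{Lloc} on the last unit of time.

For the upper bound we show that, for large $R$, one of the states $\pm R\sin\pi x$ cannot be steered to zero in time $T\le c\log R$. Put $\xi=x-(\alpha+\beta)/2$ and $d=(\beta-\alpha)/2$. After replacing $z$ by $-z$ if necessary, we have an even solution of $Z''=\sigma H(Z)$ on $(-d,d)$. If $\sigma<\sigma_*$, it can be chosen of class $C^2$ on $[-d,d]$. If $\sigma=\sigma_*$, it tends to $+\infty$ at $\pm d$.

We claim that there is a function $Z_R$ on $\overline\omega\times[0,c\log R]$ such that
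\begin{equation}\label{ZR}
\partial_tZ_R\le0,\qquad\kappa^{-1}\partial_tZ_R-\partial_x^2Z_R\le-\sigma H(Z_R),\qquad|Z_R|+|\partial_xZ_R|\le R^{1/4}.
\end{equation}
If $\sigma<\sigma_*$, take $Z_R=Z$.

Let $\sigma=\sigma_*$. Choose a smooth odd nondecreasing function $\chi_1$, positive for $\xi>0$ and equal to $1$ for $\xi\ge d/2$. Choose a smooth $\chi_2\ge0$, supported in $|\xi|\le d/2$, with $\chi_2(0)>0$. Set
\[
Z_R=Z\big(\xi-s\chi_1(\xi)\big)-s\chi_2(\xi),\qquad s=s(t)=\varepsilon e^{Bt}.
\]
Suppose that $s\le s_0$, where $s_0>0$ is small and fixed. For $|\xi|\ge d/2$ we have $\partial_tZ_R\le0$ and $\partial_x^2Z_R=\sigma H(Z_R)$. For $|\xi|\le d/2$ the function $Z'\chi_1+\chi_2$ is positive, so
\[
\partial_tZ_R\le-cBs,\qquad|\partial_x^2Z_R-\sigma H(Z_R)|\le Cs .
\]
Thus, for a large fixed $B$, the first two inequalities of (\ref{ZR}) hold for $t\le B^{-1}\log(s_0/\varepsilon)$.

The first integral of the equation for $Z$ and (\ref{Hlow}) give $Z(d-\varepsilon)\le C\varepsilon^{-1/\nu}$. By convexity, $|Z|+|Z'|\le C\varepsilon^{-1-1/\nu}$ for $|\xi|\le d-\varepsilon$. Taking $\varepsilon^{-1-1/\nu}=R^{1/8}$ proves the claim.

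Now put $l=\min\{\alpha,1-\beta\}$ and $\mu(t)=R^{3/4}e^{-\kappa\pi^2t/l^2}$. Decreasing $c$, we have $\mu\ge R^{1/2}$ for $t\le c\log R$. Extend $Z_R$ by
\[
Z_R(x,t)=\begin{cases}Z_R(\alpha,t)\dfrac x\alpha+\mu(t)\sin\dfrac{\pi x}\alpha,&0\le x\le\alpha,\\[3mm]
Z_R(\beta,t)\dfrac{1-x}{1-\beta}+\mu(t)\sin\dfrac{\pi(1-x)}{1-\beta},&\beta\le x\le1 .\end{cases}
\]
On these two intervals, $\partial_tZ_R\le\kappa\,\partial_x^2Z_R\le0$. For large $R$, the derivative $\partial_xZ_R$ jumps upwards at $\alpha$ and at $\beta$. So $Z_R$ is a weak subsolution of (\ref{kir}) with $f=-\sigma1_\omega H(z)$. By (\ref{adm}), every controlled trajectory is a supersolution of this equation. Finally,
\[
Z_R(x,0)\le CR^{3/4}\sin\pi x\le A(R\sin\pi x).
\]
Hence any trajectory starting from $R\sin\pi x$ satisfies $z(\alpha/2,t)\ge R^{1/2}-R^{1/4}>0$ for $t\le c\log R$, as long as it exists. \eop

\section{Minimal time and minimal norm above the threshold}
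In this section (\ref{sup}) is assumed. Fix a large height $S$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Given two disjoint measurable subsets of $\omega\times\mathbb R^+$, called {\it heated} and {\it cooled}, we use in (\ref{kir}) the feedback
\begin{equation}\label{fb}
f=\begin{cases}\sigma H(z)\chi(z/S)&\text{in the heated set},\\ -\sigma H(z)\chi(-z/S)&\text{in the cooled set},\\ 0&\text{elsewhere}.\end{cases}
\end{equation}
It satisfies (\ref{adm}). The constants $2S$ and $-2S$ are a supersolution and a subsolution. So if $|z(0)|\le S$, the solution is global and $|z|\le2S$.

A {\it barrier} is a locally Lipschitz function $Z\le S$ on a part of the heated set which tends to $-\infty$ at the lateral boundary of that part and satisfies, in the weak sense,
\begin{equation}\label{bar}
\rho^{-1}|Z_t|-Z_{xx}\le\sigma H(Z).
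\end{equation}
By comparison, a barrier which starts below $z$ stays below $z$, whatever happens elsewhere. We state the next two lemmas for heating. They hold equally for cooling, with $-z$ in place of $z$, and we choose constants which work in both cases.

Fix a nonincreasing function $\zeta\in C^2([0,1))$ such that
\[
\zeta(0)=1,\quad\zeta'(0)=0,\quad\zeta''>0\ \text{where }|\zeta|\le\tfrac12,\quad\zeta(\xi)=-(1-\xi)^{-1/\nu}\ \text{near }\xi=1 .
\]
There are $\eta>0$ and $C_\zeta\ge\eta/\rho$ such that
\begin{equation}\label{zeta}
\rho^{-1}\eta(1+\nu)\big(|\zeta|+|\zeta'|\big)-\zeta''\le C_\zeta|\zeta|^p\quad\text{on }[0,1).
\end{equation}
Indeed, where $|\zeta|\le1/2$ the left side is negative for small $\eta$. Near $1$ we use $p/\nu=2+1/\nu$. On the rest of the interval the left side is bounded and $|\zeta|\ge1/2$.

For $m>0$ and a compact interval $E$, possibly a point, put $\delta_0=(C_\zeta/h_0)^{1/2}$ and
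\[
\delta(m)=\delta_0\sigma^{-1/2}m^{-\nu},\qquad\Psi_{m,E}(x)=m\,\zeta\Big(\frac{\dist(x,E)}{\delta(m)}\Big),
\]
with $\Psi_{m,E}=-\infty$ where $\dist(x,E)\ge\delta(m)$. The first lemma allows us to hold, raise, move and widen a peak.

\begin{lemma}\label{Lmove}
Let $0<m(t)\le S$ and the endpoints of $E(t)$ be Lipschitz functions on $[t_0,t_1]$, and write $\delta=\delta(m(t))$. Suppose that $0\le m'\le\eta m/\delta^2$, that the endpoints move with speed at most $\eta/\delta$, and that the set $\{\dist(x,E(t))<\delta\}$ is heated. If $z(t)\ge\Psi_{m(t),E(t)}$ holds at $t=t_0$, then it holds on $[t_0,t_1]$.
\end{lemma}
\pf The function $Z=\Psi_{m(t),E(t)}$ is $C^1$ in $x$ where it is finite. Outside $E(t)$, the relation $|\delta'|/\delta=\nu m'/m$ and (\ref{zeta}) give
\[
\rho^{-1}|Z_t|-Z_{xx}\le\frac m{\delta^2}\Big(\rho^{-1}\eta(1+\nu)\big(|\zeta|+|\zeta'|\big)-\zeta''\Big)\le\frac{\sigma m^p}{\delta_0^2}\,C_\zeta|\zeta|^p=\sigma h_0|Z|^p .
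\]
Inside $E(t)$ the left side equals $m'/\rho\le\sigma h_0m^p$. By (\ref{Hlow}), $Z$ is a barrier. \eop

The second lemma creates a peak from an arbitrary state, in a time that does not depend on $S$. This is where the threshold is used.

\begin{lemma}\label{Lcre}
Let $L>L_*$. There are $T_0,m_1>0$, independent of $\sigma$ and $S$, with the following property. If $S\ge m_1$ and the rectangle
\[
|x-x_0|<\frac L{2\sqrt\sigma},\qquad t_0<t<t_0+\frac{T_0}\sigma
\]
is heated, then $z(t_0+T_0/\sigma)\ge\Psi_{S,\{x_0\}}$.
\end{lemma}
\pf In the variables $\sqrt\sigma(x-x_0)$ and $\sigma(t-t_0)$ we may assume that $\sigma=1$ and $x_0=t_0=0$.

We first regularize $H$. The functions $H_k=(1-1/k)\min\{H,k(1+|z|)^p\}$ increase to $H$. Their integrals $L_-$ are continuous, satisfy (\ref{Ldec}) uniformly for large $k$, and decrease to that of $H$. By Dini's theorem the convergence is uniform. Approximating one $H_k$ from below with a small relative error, we obtain $\tilde H\in C^1(\mathbb R)$ and $\varepsilon>0$ such that
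\[
\tilde H\le(1-\varepsilon)H,\qquad c(1+|z|)^p\le\tilde H(z)\le C(1+|z|)^p,\qquad\sup_m\tilde L(m)<L .
\]
Here $\tilde L$ is the integral $L_-$ formed with $\tilde H$. Put $r=\frac12\sup\tilde L$. Choose $d>0$ with $r+d<L/2$, and then $m_1>0$ with $\delta(m_1)\le d$.

\smallskip
{\it Step 1. A lower bound independent of the state.} For a large constant $B$, the function
\[
Z=-B\Big(t^{-1/(p-1)}+\big(L^2/4-x^2\big)^{-2/(p-1)}\Big)
\]
satisfies $\rho^{-1}|Z_t|-Z_{xx}\le CB^{1-p}|Z|^p\le H(Z)$. It tends to $-\infty$ as $t\to0$ or $|x|\to L/2$. Hence there is $m_0<0$, independent of $S$ and of the state, such that $z(x,1)\ge m_0$ for $|x|\le r+d$.

\smallskip
{\it Step 2. From height $m_0$ to height $m_1$.} For $m\in[m_0,m_1]$, let $W(\xi,m)$ solve
\[
W_{\xi\xi}=-\tilde H(W),\qquad W(0,m)=m,\quad W_\xi(0,m)=0 .
\]
Then $W_\xi^2=2\int_W^m\tilde H$, and $W$ decreases to $-\infty$ as $\xi\uparrow\tilde L(m)/2$, uniformly in $m$. Differentiating the first integral in $m$, we get
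\[
\Big(\frac{W_m}{W_\xi}\Big)_\xi=\frac{\tilde H(m)}{W_\xi^2}\qquad(\xi>0).
\]
Fix $0<\xi_0<\frac12\min_{[m_0,m_1]}\tilde L$. For $\xi\le\xi_0$ the derivative $W_m$ is bounded. For $\xi\ge\xi_0$ we have $|W_\xi|\ge c\xi_0$, so $W_m/W_\xi$ is bounded. Consequently
\[
|W_m|\le C(1+|W_\xi|)\le C(1+|W|)^{(p+1)/2}\le C\tilde H(W).
\]
For a small fixed $v>0$, consider
\[
Z(x,t)=W\big((|x|-d)_+,\ m_0+v(t-1)\big),\qquad1\le t\le t_1:=1+(m_1-m_0)/v .
\]
It satisfies $\rho^{-1}|Z_t|-Z_{xx}\le(1+Cv)\tilde H(Z)\le H(Z)$, so it is a barrier. Its domain lies in $|x|\le r+d$, and $Z(1)\le m_0\le z(1)$ there. Hence $z(t_1)\ge m_1$ on $[-d,d]$, and so $z(t_1)\ge\Psi_{m_1,\{0\}}$.

\smallskip
{\it Step 3. From height $m_1$ to height $S$.} Apply Lemma \ref{Lmove} with $E=\{0\}$ and $m'=\eta m^p/\delta_0^2$ until $m=S$, and with $m=S$ afterwards. For every $S\ge m_1$, the height $S$ is reached before the time
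\[
T_0=t_1+\frac{\delta_0^2\,m_1^{1-p}}{\eta(p-1)} .
\]
This completes the proof. \eop

\noindent{\bf Proof of Theorem \ref{T3}.}\
The upper bound is Theorem \ref{T1}. For the lower bound, fix $L$ with $L_*<L<(\beta-\alpha)\sqrt{\sigma_1}$. Choose in $\omega$ a closed interval $J$ and, to its right, an open interval $J'$ of length $L/\sqrt{\sigma_1}$. Peaks will be created in $J'$ and stored in $J$. For $\sigma\ge\sigma_1$, the interval $J'$ contains
\[
k=\big\lfloor\sqrt{\sigma/\sigma_1}\big\rfloor\ge\tfrac12\sqrt{\sigma/\sigma_1}
\]
disjoint open intervals of length $L/\sqrt\sigma$. Put
\[
q=\sigma T,\qquad c_2=\frac1{200\sqrt{\sigma_1}\,(T_0+1)},\qquad n=\lfloor c_2\sigma^{3/2}T\rfloor,\qquad S=e^{c_1n^2T/12},
\]
and let $\lambda$, $\xi_j$, $\omega_j$ be as in Section 3.

From now on $q$ is large in terms of $\sigma_1$ and $T_1$. Then
\begin{equation}\label{par2}
\begin{gathered}
\sigma\le q/T_1,\qquad T\le q/\sigma_1,\qquad\tfrac12c_2\sqrt\sigma\,q\le n\le c_2T_1^{-1/2}q^{3/2},\\
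\log S\ge c_1c_2^2\,q^3/48 .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{par3}
S\ge m_1,\qquad4\delta(S)<\lambda\le L/\sqrt\sigma,\qquad\sigma\le\eta/\delta(S),\qquad2n^{-1/2}\le T/3\le n^2 .
\end{equation}
Let $\|y_0\|_\infty\le S/\kappa$, so that $|z(0)|\le S$. We steer $y_0$ to zero in three stages, each of duration at most $T/3$.

\smallskip
{\it Stage 1. Creation and storage of $8n+8$ alternating peaks.} We use the feedback (\ref{fb}). The $j$-th peak is positive and heated if $j$ is even, and negative and cooled if $j$ is odd. We say that it is located at $\xi$ if $(-1)^jz\ge\Psi_{S,\{\xi\}}$.

Suppose that the peaks $1,\dots,i$ are located at $\xi_1,\dots,\xi_i$, where initially $i=0$. We hold them there by Lemma \ref{Lmove}. Meanwhile, Lemma \ref{Lcre} creates the next $k$ peaks (fewer in the last cycle), from left to right, at the midpoints of the subintervals of $J'$. They are created simultaneously, in time $T_0/\sigma$.

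During a further time $1/\sigma$ we move each new peak at constant speed to its position $\xi_j$. The speeds are at most $\sigma$. Consecutive peaks are at least $\lambda$ apart at the beginning and at the end of this motion, and hence throughout. By (\ref{par3}), the heated and cooled sets are disjoint and lie in $\omega$, and Lemma \ref{Lmove} applies.

When all the peaks are stored, we use Lemma \ref{Lmove} for a time $1/\sigma$ to widen each point $\xi_j$ to the interval $E_j=[\xi_j-\lambda/4,\ \xi_j+\lambda/4]$. At the end of this stage,
\begin{equation}\label{plat}
|z|\le2S\ \text{ on }(0,1),\qquad(-1)^jz\ge S\ \text{ on }E_j .
\end{equation}
The time used is
\[
\frac1\sigma\Big(\Big\lceil\frac{8n+8}k\Big\rceil(T_0+1)+1\Big)\le\frac{(32c_2\sqrt{\sigma_1}\,q+1)(T_0+1)+1}\sigma\le\frac T3 .
\]

\smallskip
{\it Stage 2. Use of the peaks.} Restart the time at $0$. Apply Proposition \ref{Pcon} with the time $T/3$ and $B=2S/\rho$. We obtain a source $f$ for which
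\begin{equation}\label{small}
\|y(T/3)\|_{H^{-1}}\le Be^{-c_1n^2T/6}=\frac2{\rho S}.
\end{equation}
We must check that $f$ satisfies (\ref{adm}).

For $t\le n^{-6}$ the maximum principle gives $|z|\le B':=2S+\kappa Bn^{C_2n}\le Sn^{Cn}$. On $E_j$ the source has the sign $(-1)^j$, so $(-1)^jz$ is a supersolution of $w_t=bw_{xx}$ there. By (\ref{plat}) and comparison,
\[
(-1)^jz\ge S-2B'e^{\kappa n^6t}\,\frac{\cosh\big(n^3(x-\xi_j)\big)}{\cosh(n^3\lambda/4)}\qquad\text{in }E_j\times(0,n^{-6}).
\]
For $x\in\omega_j$ the subtracted term is at most $4e^\kappa B'e^{-n^3\lambda/8}$. This is less than $S/2$ for large $n$, since $n^3\lambda\ge cn^2$. Therefore, wherever $f\ne0$,
\[
\sigma H(z)\ge\sigma_1h_0(S/2)^p\ge\frac{2S}\rho\,n^{C_2n}\ge|f| .
\]
The middle inequality holds for large $q$ because $p>1$ and, by (\ref{par2}), $n\log n=o(\log S)$. So $u=f/(g(y)-\theta)$ satisfies $|u|\le\sigma$.

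\smallskip
{\it Stage 3. Exact control.} For large $q$, (\ref{small}) allows us to apply Lemma \ref{Lloc} with the bound $\sigma_1$ and the time $T_1/3$. The state reaches zero, and we put $u=0$ for the remaining time.

Thus $\cR(\sigma,T)\ge S/\kappa\ge e^{cq^3}$, where $c=c_1c_2^2/96$ does not depend on $T_1$. \eop

\noindent{\bf Proof of Corollary \ref{C1}.}\
Since $\cR$ is nondecreasing in each variable, the estimates for $T^*$ follow by inverting those of Theorem \ref{T2} and of Theorem \ref{T3} with $T_1=1$. For fixed $T$, apply Theorem \ref{T3} with $\sigma_1=2\sigma_*$ and $T_1=T$. It gives
\[
c(\sigma T)^3\le\log\cR(\sigma,T)\le C(\sigma T)^3
\]
for all large $\sigma$, with $c$ and $C$ independent of $T$. This yields the estimate for $\Sigma$. In particular $\cR(\sigma,T)\to\infty$ as $\sigma\to\infty$, which gives global null controllability in time $T$. \eop

\end{document}
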